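# A Short Proof of the Lambert–Tierney Bounds for Samples with Irrelevant Data and Verification Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample mixes measurements from a distribution $F$ with irrelevant ones, and only some of the measurements from $F$ are verified as such. Assume that verification has positive probability and that $\phi$ is integrable under the distribution of the data. Lambert and Tierney showed that the values of $\int\phi\,dF$ compatible with the data form a closed interval whose endpoints solve two estimating equations.

This paper gives a shorter, self-contained proof. It decides directly whether a given number is a possible value, using one pointwise inequality and one coin toss. The bounds, their attainment and the absence of gaps follow together, with no ratio to optimize and no path of models to follow. For real measurements and nondecreasing $\phi$, the same idea gives the bounds under a nondecreasing verification probability. There the original equation needs an extra term if that probability can vanish.

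**Keywords** Conditional Mean, Identifiability, Latent Label, Sharp Bounds.

## 1 Background

A laboratory that measures a pollutant at low concentration cannot always confirm that it has measured the right compound. A confirmed reading is relevant, an unconfirmed one may or may not be, and the chance of confirmation can depend on the reading. Lambert and Tierney (1997) modeled such data and determined all the values that the mean of the relevant readings can take. That result, their Theorem 1, is the subject of this paper. Comments on their arguments refer to the manuscript dated November 19, 1996.

The usual approach writes the mean as a ratio of weighted integrals and optimizes over the weights. Lambert and Tierney solve two equations, compare an arbitrary ratio with the two solutions, and then join the extreme models by a path to reach the intermediate values. The closest earlier result is Theorem 4.1 of DeRobertis and Hartigan (1981), which gives equations of the same kind for the extremes of a ratio of integrals over an interval of measures. Both rest on the linearization of fractional programs due to Jagannathan (1966) and Dinkelbach (1967). Related bounds appear in Horowitz and Manski (1998), Aronow and Lee (2013), Zhao, Small and Bhattacharya (2019), Bücker (2026), and Semenova, Khandamiryan and Korobka (2026).

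The proof given here fixes a candidate value and asks whether the observations can be labeled relevant or irrelevant so as to produce it. Its ingredients are classical. Testing a candidate value of a ratio goes back at least to Fieller (1954). Beresteanu, Molchanov and Molinari (2011) characterize identified sets in general by asking whether zero is an attainable moment, and Semenova et al. (2026) review recent uses of such tests. Choosing pointwise by sign and randomizing between choices are familiar from the lemma of Neyman and Pearson (1933). The contribution is to apply these devices to the hidden label itself, which reduces the theorem to two brief steps. No outside result about bounds is used.

Section 2 restates the model in terms of labels, and Section 3 states the theorems. Section 4 works through a two-point example, and Section 5 compares the proof with earlier ones. The proofs are in the appendix.

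## 2 The Statistical Model

An unobserved indicator $C$ equals 1 with probability $\pi>0$. If $C=1$, the measurement $X$ is drawn from $F$, and it is verified ($Y=1$) with probability $v(X)$. If $C=0$, then $X$ is drawn from $G$ and $Y=0$. Let $p$ be the distribution of the observed pair $(X,Y)$ and $p_X$ that of $X$. Then

$$
p(dx,1)=\pi v(x)F(dx)\le \pi F(dx)\le p_X(dx). \tag{1}
$$

Throughout, $\alpha=P(Y=1)$ is positive, and $r(x)=p(dx,1)/p_X(dx)$ denotes a version of $P(Y=1\mid X=x)$ with values in $[0,1]$. Let $\mathcal F(p)$ consist of those $F$ that yield $p$ for some $\pi$, $G$ and $v$.

Call a random variable $C$ with values in $\{0,1\}$ a *labeling* if $C\ge Y$. It may depend on $(X,Y)$ and on additional randomness. Then

$$
\mathcal F(p)=\{\text{distribution of }X\text{ given }C=1:\ C\text{ is a labeling}\}. \tag{2}
$$

Indeed, the indicator in the model is a labeling. Conversely, any labeling is the indicator of a model. Take $\pi=P(C=1)\ge\alpha$, let $F$ and $G$ be the distributions of $X$ given $C=1$ and $C=0$, and put $v(x)=P(Y=1\mid X=x,C=1)$. If $\pi=1$, take $G=F$.

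## 3 Identifiability

Which numbers can be the value of $T(F)=\int\phi(x)F(dx)$ when only $p$ is known? Write $Z=\phi(X)$ and assume $E|Z|<\infty$. This follows from Lambert and Tierney's condition $\int|\phi|\,d(F+G)<\infty$, and by (1) it makes $T$ finite on $\mathcal F(p)$. Their two estimating functions can be written as

$$
\psi_L(a,y)=\min(a,\,ya),\qquad \psi_U(a,y)=\max(a,\,ya).
$$

Put $H_L(c)=E[\psi_L(Z-c,Y)]$ and $H_U(c)=E[\psi_U(Z-c,Y)]$.

**Theorem 1** (Lambert and Tierney) *Assume $P(Y=1)>0$ and $E|\phi(X)|<\infty$. Then $H_L$ has exactly one zero $T_L$, $H_U$ has exactly one zero $T_U$, and*

$$
T(\mathcal F(p))=[T_L,T_U].
$$

*The endpoints are attained by models with verification probabilities*

$$
v_L(x)=\begin{cases}r(x)&\text{if }\phi(x)\le T_L\\ 1&\text{otherwise,}\end{cases}
\qquad
v_U(x)=\begin{cases}r(x)&\text{if }\phi(x)\ge T_U\\ 1&\text{otherwise,}\end{cases}
$$

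*and with $F(dx)$ proportional to $p(dx,1)/v_L(x)$ and $p(dx,1)/v_U(x)$, respectively. Here $p(dx,1)/r(x)$ means $p_X(dx)$, including where $r(x)=0$.*

Thus, when $v_L$ and $v_U$ are positive $p_X$-almost everywhere, the extreme distributions have densities proportional to $1/v_L$ and $1/v_U$ with respect to $p(dx,1)$. The last sentence of the theorem makes explicit a cancellation that is implicit in the original statement. Section 4 shows that it is needed.

Lambert and Tierney also treat nondecreasing $v$. That result is not used in proving Theorem 1, but the same method covers it. For real $X$, let $\mathcal F^*(p)$ consist of those $F$ that yield $p$ with a nondecreasing $v$. Let $q(x)=\operatorname{ess\,sup}_{z\le x}r(z)$ with respect to $p_X$, taking $q(x)=0$ if $P(X\le x)=0$. Define $\psi_L^*(x,c)$ to be $(\phi(x)-c)/q(x)$ if $\phi(x)\le c$, and $\phi(x)-c$ otherwise. The proof shows that $q(X)>0$ almost surely on $\{Y=1\}$, which is the only place $\psi_L^*$ is evaluated.

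**Theorem 2** *In addition to the assumptions of Theorem 1, let $X$ be real and $\phi$ nondecreasing. Then $T(\mathcal F^*(p))=[T_L^*,T_U^*]$, where $T_U^*=E[Z\mid Y=1]$ and $T_L^*$ is the only zero of*

$$
H^*(c)=E[\psi_L^*(X,c)Y]+E\big[1\{q(X)=0\}\min(Z-c,0)\big]. \tag{3}
$$

*The upper endpoint is attained with $v=1$. The lower endpoint is attained with $v=q$ on $\{\phi\le T_L^*\}$ and $v=1$ elsewhere.*

If $q(X)>0$ almost surely, the second term of (3) vanishes and this is Lambert and Tierney's Theorem 2. In general that term cannot be dropped.

## 4 An Example

Let $\phi(x)=x$, and let $p$ put mass $1/2$ on an unverified 0 and mass $1/2$ on a verified 1. For $0\le c\le1$,

$$
H_L(c)=(1-2c)/2,\qquad H_U(c)=(1-c)/2,
$$

so the possible means form $[1/2,1]$. A mean $c$ in this interval is obtained by labeling the 0 relevant with probability $(1-c)/c$. This probability is the bias of the coin in the proof of Theorem 1.

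The example also shows why zeros of $r$ need care.

1. The only $F$ with mean $1/2$ is uniform on $\{0,1\}$. It has no density in the ordinary sense with respect to $p(dx,1)$, which explains the convention in Theorem 1.
2. The original proof fills the interval with the path $\lambda v_L+(1-\lambda)v_U$. Here that function equals $1-\lambda$ at $x=0$, so (1) forces $F(\{0\})=0$ for every $\lambda<1$. The mean stays at 1 and then jumps to $1/2$, missing the whole interior of the interval.
3. The nondecreasing function $v(x)=1\{x\ge1\}$ allows the mean $1/2$, in agreement with (3). Without its second term, (3) would give the lower bound 1.

Zeros of $r$ are common in applications. They occur in any empirical distribution with an unverified measurement that is not tied with a verified one.

## 5 Discussion

The shortest earlier route to Theorem 1 that I know goes through the interval of measures in (1) and the argument of DeRobertis and Hartigan. It shows that the infimum and supremum of a ratio solve the two equations, then that they are attained, and then, by convexity, that the values between them occur. Lambert and Tierney's proof has the same three tasks, with a continuous path in place of convexity.

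In the proof below, these three tasks are replaced by a single equivalence:

$$
c\in T(\mathcal F(p))\quad\Longleftrightarrow\quad H_L(c)\le0\le H_U(c). \tag{4}
$$

With $c$ fixed, the condition on the labeling is linear, so a coin toss settles it. No ratios are compared, no extreme value of $T$ has to be shown to exist, and no continuity or convexity property of the set of models is needed. The argument never divides by $v$, so zeros of $v$ need no separate treatment. The one piece retained from the original proof is the elementary observation that $H_L$ and $H_U$ decrease continuously through zero.

## APPENDIX: PROOFS OF THEOREMS

**Proof of Theorem 1** Fix $c$. By (2), $c$ is a possible value exactly when some labeling has $E[C(Z-c)]=0$. Since $C$ equals either $Y$ or 1 at each outcome,

$$
\psi_L(Z-c,Y)\ \le\ C(Z-c)\ \le\ \psi_U(Z-c,Y).
$$

The labeling $C_L=\max(Y,1\{Z\le c\})$ gives equality on the left, and $C_U=\max(Y,1\{Z\ge c\})$ gives equality on the right. Choosing between these two by an independent coin of arbitrary bias gives another labeling. Hence the values of $E[C(Z-c)]$ are exactly the points of $[H_L(c),H_U(c)]$, which proves (4).

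Raising $c$ by $h>0$ lowers each of $\psi_L(Z-c,Y)$ and $\psi_U(Z-c,Y)$ by at least $Yh$ and at most $h$. It therefore lowers $H_L$ and $H_U$ by at least $\alpha h$ and at most $h$. So both functions decrease continuously and strictly from $+\infty$ to $-\infty$, each has exactly one zero, and (4) reads $T_L\le c\le T_U$.

At $c=T_L$, the labeling $C_L$ has $E[C_L(Z-c)]=H_L(T_L)=0$, so it attains $T_L$. Its measure $\pi F(dx)=P(X\in dx,\,C_L=1)$ is $p_X(dx)$ on $\{\phi\le T_L\}$ and $p(dx,1)$ elsewhere. This is $p(dx,1)/v_L(x)$, and by (1) its verification probability is $v_L$. The same holds for $C_U$ at $c=T_U$. ∎

**Proof of Theorem 2** First, $r\le q$ holds $p_X$-almost everywhere. To see this, take a rational $s$ and let $A=\{q<s<r\}$. For each $x\in A$, the set $A\cap(-\infty,x]$ is null by the definition of $q(x)$, and countably many of these sets cover $A$. In particular, $p(dx,1)$ gives no mass to $\{q=0\}$.

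Let $M(dx)$ be $p(dx,1)/q(x)$ on $\{q>0\}$ and $p_X(dx)$ on $\{q=0\}$. Then $q(x)M(dx)=p(dx,1)$, and the measure $N(dx)=M(dx)-p(dx,1)$ lies between 0 and $p(dx,0)$. In this notation,

$$
H^*(c)=\alpha(T_U^*-c)+\int\min(\phi-c,0)\,dN. \tag{5}
$$

Raising $c$ by $h>0$ lowers (5) by between $\alpha h$ and $h$. So $H^*$ has exactly one zero $T_L^*$, and $T_L^*\le T_U^*$ because $H^*(T_U^*)\le0$. It remains to show that

$$
c\in T(\mathcal F^*(p))\quad\Longleftrightarrow\quad H^*(c)\le0\le\alpha(T_U^*-c). \tag{6}
$$

Suppose $T(F)=c$ in a model with nondecreasing $v$. By (1), $r\le v$ almost everywhere, so monotonicity gives $q\le v$. Hence $p(dx,1)\le\pi F(dx)\le M(dx)$, and (5) gives

$$
H^*(c)\le\pi\int(\phi-c)\,dF=0.
$$

Next let $k=\sup\{v(x):\phi(x)<c\}$, with $k=0$ if the set is empty. Since $\phi$ and $v$ are nondecreasing, $(\phi-c)(v-k)\ge0$. Integrating against $\pi F$ gives $\alpha(T_U^*-c)\ge0$.

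Conversely, suppose the right side of (6) holds, and choose $\theta\in[0,1]$ with

$$
\theta H^*(c)+(1-\theta)\alpha(T_U^*-c)=0.
$$

Label every verified observation relevant. Label an unverified $x$ relevant with probability $\theta\,1\{\phi(x)\le c\}\,N(dx)/p(dx,0)$. Then

$$
\pi F(dx)=p(dx,1)+\theta\,1\{\phi(x)\le c\}\,N(dx),
$$

so $T(F)=c$ by (5). If $\theta=0$, the verification probability is $v=1$. If $\theta>0$, then $\pi F=(\theta+(1-\theta)q)M$ on $\{\phi\le c\}$, so the verification probability is

$$
v(x)=\begin{cases}\dfrac{q(x)}{\theta+(1-\theta)q(x)}&\text{if }\phi(x)\le c\\[2mm] 1&\text{otherwise.}\end{cases}
$$

This function is nondecreasing, because $q$ and $\phi$ are nondecreasing and $t/(\theta+(1-\theta)t)$ increases from 0 to 1 on $[0,1]$. That proves (6). The choices $\theta=1$ at $c=T_L^*$ and $\theta=0$ at $c=T_U^*$ give the stated endpoint models. ∎

## References

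Aronow, P. M., and Lee, D. K. K. (2013), "Interval Estimation of Population Means Under Unknown but Bounded Probabilities of Sample Selection," *Biometrika*, 100, 235–240.

Beresteanu, A., Molchanov, I., and Molinari, F. (2011), "Sharp Identification Regions in Models With Convex Moment Predictions," *Econometrica*, 79, 1785–1821.

Bücker, M. (2026), "Sharp Bounds for a Mean Under Bounded Response-Probability Ratios," arXiv:2612.08073.

DeRobertis, L., and Hartigan, J. A. (1981), "Bayesian Inference Using Intervals of Measures," *The Annals of Statistics*, 9, 235–244.

Dinkelbach, W. (1967), "On Nonlinear Fractional Programming," *Management Science*, 13, 492–498.

Fieller, E. C. (1954), "Some Problems in Interval Estimation," *Journal of the Royal Statistical Society*, Ser. B, 16, 175–185.

Horowitz, J. L., and Manski, C. F. (1998), "Censoring of Outcomes and Regressors Due to Survey Nonresponse: Identification and Estimation Using Weights and Imputations," *Journal of Econometrics*, 84, 37–58.

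Jagannathan, R. (1966), "On Some Properties of Programming Problems in Parametric Form Pertaining to Fractional Programming," *Management Science*, 12, 609–615.

Lambert, D., and Tierney, L. (1997), "Nonparametric Maximum Likelihood Estimation from Samples with Irrelevant Data and Verification Bias," *Journal of the American Statistical Association*, 92, 937–944.

Neyman, J., and Pearson, E. S. (1933), "On the Problem of the Most Efficient Tests of Statistical Hypotheses," *Philosophical Transactions of the Royal Society of London*, Ser. A, 231, 289–337.

Semenova, V., Khandamiryan, G., and Korobka, Y. (2026), "Efficient Estimation of Sharp Bounds in a Class of Potential Outcomes Models," arXiv:2612.38350.

Zhao, Q., Small, D. S., and Bhattacharya, B. B. (2019), "Sensitivity Analysis for Inverse Probability Weighting Estimators via the Percentile Bootstrap," *Journal of the Royal Statistical Society*, Ser. B, 81, 735–761.
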